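# *Research Note*

Claude

*Autonomous unpublished manuscript*

## Finding a Path Is Harder than Finding a Tree, by a Constant Factor

**Abstract**

Meek showed that finding an optimal path graphical model over ternary variables is NP-hard for the maximum likelihood, minimum description length and Bayesian scores. This note determines the approximability of the problem up to the value of a constant. For each score it is NP-hard to come within a fixed factor of the optimum, even for binary variables. The same holds for the Kullback–Leibler divergence between the data and the model. Conversely, for variables with any number of states, a randomized polynomial-time algorithm finds a path whose divergence is within an absolute constant factor of the least possible.

## 1. Introduction

A path graphical model is a Markov chain in which the order of the variables has to be learned. The best tree model for a data set can be computed in polynomial time (Chow & Liu, 1968), but Meek (2001) proved that computing the best path is NP-hard. His reduction uses ternary variables and concerns exact optimization. It leaves open how close to the best path an efficient algorithm can come.

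Approximation has been studied for other classes, including polytrees (Dasgupta, 1999; Harviainen, Sommer & Sorge, 2026) and networks of bounded treewidth (Srebro, 2003). For paths, traveling salesman algorithms give constant factors for the negative log-likelihood and for the log-likelihood gained over the empty graph. Neither guarantee carries over to the Kullback–Leibler (KL) divergence, which is a difference of two large terms and vanishes when the data fit a path. Seriation algorithms (Chepoi & Seston, 2011) control the largest error in a matrix of pairwise similarities, but such errors add up along a path. I know of no earlier guarantee for the divergence that is independent of the number of variables.

This note strengthens Meek's theorem to constant-factor hardness for binary variables. It then shows that a constant factor is achievable, even for the divergence. The second result is the main contribution.

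Several ingredients have precedents. The reduction encodes a graph by incidence vectors, as Trevisan (2000) did for tours in Hamming space. The algorithm rounds the relaxation of Held & Karp (1970) using its near-minimum cuts. Such cuts were studied by Benczúr & Goemans (2008) and arranged in a hierarchy by Karlin, Klein & Oveis Gharan (2021). Spanning trees adapted to families of cuts appear in Klein & Olver (2023) and Klein, Olver & Yeoh (2026). I also borrow the nesting of narrow cuts from An, Kleinberg & Shmoys (2015) and balls of random radius from Calinescu, Karloff & Rabani (2004). The final step is a robust analogue of the representation of a Markov chain by weighted intervals (Kawabata & Yeung, 1992).

## 2. Scores and Divergence of Path Models

Let $X_1,\dots,X_n$ be discrete variables and let $V=\{1,\dots,n\}$, with $n\ge2$. A path model is specified by an ordering $z=(z_1,\dots,z_n)$ of $V$, in which the only parent of each variable is its predecessor. Inside an entropy $H$ or a mutual information $I$, an index stands for its variable. Logarithms are natural.

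For a data set with $N$ cases, the *cost* of a model is the negative of its score. The cost is a sum over the variables and the values of their parents. Suppose that a parent value occurs in $M$ cases, and that a binary child equals one in $j$ of them. With $h$ the binary entropy function, the contributions to the maximum likelihood (ML), minimum description length (MDL) and Bayesian costs used by Meek are, respectively,

$$M\,h(j/M),\qquad M\,h(j/M)+\tfrac12\log N,\qquad \log\Big[(M+1)\binom Mj\Big]. \tag{1}$$

For a distribution $P$, let $\operatorname{div}(z)$ be the least value of $KL(P\,\|\,Q)$ over distributions $Q$ that factor along $z$. By Chow & Liu (1968) and the chain rule,

$$\operatorname{div}(z)=\sum_v H(v)-H(V)-\sum_{i<n} I(z_i;z_{i+1})=\sum_{i<n} I(z_1,\dots,z_{i-1};z_{i+1}\mid z_i). \tag{2}$$

Write $\mathrm{OPT}=\min_z\operatorname{div}(z)$. For a data set, $P$ is the empirical distribution, and the ML cost is $N(\operatorname{div}(z)+H(V))$. An approximation of the divergence is therefore an approximation of the ML cost with the same factor.

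## 3. Approximability of Optimal Paths

The result of this note is the following theorem.

**Theorem 1**

*(a) For each of the ML, MDL and Bayesian costs, and for the divergence, it is NP-hard to approximate the optimal path within any fixed factor less than $2017/2016$. This holds for $n$ binary variables and $3n$ cases, each containing at most two ones.*

*(b) There are an absolute constant $C_0$ and a randomized polynomial-time algorithm with the following property. Given the pairwise mutual informations of any distribution on $n$ finite-valued variables, each to within $\xi/(2n)$, it returns an ordering $z$ with*

$$\mathbb E\operatorname{div}(z)\le C_0\,(\mathrm{OPT}+\xi).$$

Section 3.1 proves part (a). Sections 3.2–3.4 describe the algorithm, and Section 3.5 bounds its divergence.

### 3.1 Hardness for Binary Variables

Let $G$ be a graph on $V$ with maximum degree three. Give adjacent pairs length one and all other pairs length two. Karpinski & Schmied (2013, Theorem 1) show that it is NP-hard to approximate the shortest tour within any factor less than $673/672$.

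For each edge of $G$, create a case with ones at its two ends and zeros elsewhere. For each vertex $v$, create $3-\deg(v)$ cases with a single one at $v$. Add all-zero cases until $N=3n$. Every variable now equals one in exactly three cases.

Suppose that $u$ is the parent of $v$. The three cases with $X_u=1$ contribute $O(1)$ to the cost, apart from the MDL penalty. Among the other $N-3$ cases, $X_v=1$ occurs twice if $uv$ is an edge and three times otherwise. By (1), an ordering with $b$ consecutive non-adjacent pairs has cost

$$(\kappa n+b)\log N+O(n),$$

where $\kappa=2$ for ML and $\kappa=3$ for the other two scores.

Let $b^*$ be the least possible $b$. A $(1+c)$-approximation of the cost gives $n+b\le(1+3c)(n+b^*)+o(n)$. Closing the path gives a tour of length at most $n+b+1$, and every tour has length at least $n+b^*$. For fixed $c<1/2016$ and large $n$, this is within a fixed factor less than $673/672$. The claim for the divergence follows from the claim for ML. This proves part (a).

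### 3.2 The Relaxation

Add a dummy vertex $0$ and put weights $x_e\ge0$ on the edges of the complete graph on $V\cup\{0\}$. Let $x(Y,Z)$ be the weight between disjoint sets, and let $\delta(Y)$ be the weight leaving $Y$. The Held–Karp constraints require weighted degree two at each vertex and $\delta(Y)\ge2$ for every nonempty $Y\subseteq V$. Define

$$\operatorname{div}(x)=\sum_vH(v)-H(V)-\sum_{\{u,v\}\subseteq V}x_{uv}\,I(u;v).$$

Closing an ordering through $0$ gives a feasible point with the same divergence. The algorithm maximizes the last sum, using the given estimates, in polynomial time. The weights in that sum total $n-1$, so the resulting $x$ has $\operatorname{div}(x)\le\mathrm{OPT}+\xi$. The rest of the algorithm looks only at $x$.

The *slack* of a nonempty set $Y\subseteq V$ is $f(Y)=\delta(Y)-2\ge0$. Singletons and $V$ have slack zero. For $L\subseteq S\subseteq V$, the *width* of $L$ in $S$ is $w_S(L)=x(L,S\setminus L)$. A *cut* of $S$ is a partition into two nonempty sides. A set $Z$ *splits* $Y$ if $Y$ has points both inside and outside $Z$, and a cut splits $Y$ if its sides do.

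**Lemma 1** *The following hold for nonempty subsets of $V$.*

*(i) If $Y$ meets $Z$, then $f(Y\cap Z)+f(Y\cup Z)\le f(Y)+f(Z)$.*

*(ii) If neither of $Y,Z$ contains the other, then $f(Y\setminus Z)\le f(Y)+f(Z)$.*

*(iii) If three sets share a point and each has a point outside the other two, their slacks total at least $2$.*

*(iv) If $L\subsetneq S$, then $f(L)+f(S\setminus L)=f(S)+2(w_S(L)-1)$.*

*(v) If $L,Y\subseteq S$ meet, then $w_S(L\cup Y)\le w_S(L)+f(Y)$.*

*(vi) If $f(S)\le0.01$, one can choose a side of each cut of $S$ of width at most $1.01$ so that the chosen sides are nested.*

*Proof.* Parts (i) and (ii) are the submodular and posimodular inequalities for $\delta$, and (iv) follows by counting edges. For (iii), a check of each edge shows that the three cut weights total at least $\delta$ of the common part plus $\delta$ of each of the three private parts. This total is at least $8$. For (v), submodularity gives

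$$w_S(L\cup Y)-w_S(L)\le w_S(Y)-w_S(L\cap Y)\le\delta(Y)-\delta(L\cap Y)\le f(Y).$$

For (vi), if two such cuts divided $S$ into four nonempty parts, summing $\delta$ over the parts would give $8\le2.01+4.04$. So the cuts do not cross, and they correspond to the edges of a tree. Each side sends weight at least $0.99$ out of $S$, so no three sides are pairwise disjoint. Hence the tree is a path. ∎

### 3.3 A Random Hierarchy

A *hierarchy* is a rooted tree of sets with root $V$ and singleton leaves, in which each internal node is partitioned by its children. An internal node is either *free* or *ordered*, and the children of an ordered node have a linear order. A set is *kept* if it is a node or a union of consecutive children of an ordered node.

**Lemma 2** *One can sample in polynomial time a hierarchy in which every kept set has slack at most $0.01$, and each nonempty $Y\subseteq V$ fails to be kept with probability at most $520000\,f(Y)$.*

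*Proof.* Put $\eta=1/40000$, and call a set *small* if its slack is at most $\eta$. The construction starts from the cluster $V$ and alternates two steps, with fresh randomness, until it reaches singletons. Step 1 divides a *cluster* into an ordered list of *pieces*. Step 2 divides a piece, which is a free node, into clusters. Every cluster will have slack at most $64\eta$.

*Step 1.* Let $S$ be a cluster. By Lemma 1(vi), its cuts of width at most $1.01$ arrange it into a sequence of blocks. Prefixes and intervals in this step refer to that sequence.

A *seed* is a cut of $S$ of width at most $1+65\eta$. For small $Y\subseteq S$, consider sequences $Y_1,\dots,Y_k=Y$ of small subsets of $S$ in which a seed splits $Y_1$ and each $Y_i$ splits $Y_{i+1}$. Let $r_S(Y)$ be the least value of $\sum_if(Y_i)$, or $\infty$ if there is no such sequence.

Suppose that a prefix $L$ of width at most $1+69\eta$ splits a small set $Y$. Lemma 1(v), applied to both sides, bounds the widths of $L\cup Y$ and $L\setminus Y$ by $w_S(L)+f(Y)$. Both sets are nested with $L$, so both are prefixes, possibly $S$ or $\emptyset$. Thus $Y$ is an interval with these two boundaries. Any set split by an interval is split by one of its boundaries. By induction along the sequence, a set with $r_S(Y)\le4\eta$ is therefore an interval whose boundaries have width at most $1+65\eta+r_S(Y)$.

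Choose $t$ uniformly in $[2\eta,3\eta]$. Select all seeds and the boundaries of all small $Y$ with $r_S(Y)\le t$. The pieces are the parts between successive selected cuts. Selected cuts have width at most $1+68\eta$, so their sides have slack at most $200\eta$ by Lemma 1(iv). By Lemma 1(i), a union of consecutive pieces has slack at most $400\eta=0.01$.

If a selected cut splits a small $Y$, then $r_S(Y)\le t+f(Y)$. This is immediate for a seed. Otherwise the cut bounds some $Z$ with $r_S(Z)\le t$. The interval $Y$ contains both blocks next to the cut and $Z$ contains exactly one, so $Z$ splits $Y$.

It follows that $Y$ is split without being kept only if $t<r_S(Y)\le t+f(Y)$. This has probability at most $f(Y)/\eta$. Call $Y$ *exposed* in this step if $r_S(Y)\le4\eta$. A small set that is not exposed is not split.

*Step 2.* Let $B$ be a piece. A *patch* is the union of a sequence of small proper subsets of $B$ in which consecutive sets meet. Its *price* is the sum of their slacks, and this bounds its own slack. Let $d(u,v)$ be the least price of a patch containing $u$ and $v$. This is a pseudometric, possibly with infinite values.

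For $\rho\le6\eta$, the closed ball $\operatorname{Ball}(v,\rho)$ is the union of the patches of price at most $\rho$ that contain $v$. By Lemma 1(iii), two of them suffice, so the ball has slack at most $2\rho$. Call a patch *short* if its price is at most $\eta$. Greedy grouping cuts a patch of price at most $j\eta$ into at most $2j$ short patches. Calling a family *connected* when its intersection graph is connected, we obtain for $j=1,\dots,6$ that

$$\operatorname{Ball}(v,j\eta)\text{ is the union of a connected family of at most }4j\text{ short patches.} \tag{3}$$

Take a maximal set of *centers* at pairwise distances greater than $\eta$. By (3), a ball of radius $j\eta$ contains at most $4j$ centers. Choose $\rho$ uniformly in $[\eta,2\eta]$. The balls of radius $\rho$ about the centers cover $B$. List a minimal subcover, and remove from each ball the earlier ones. The resulting sets are the clusters.

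Each listed ball has a private point and meets at most $15$ others. Repeated use of Lemma 1(ii) bounds the slack of a cluster by $16\cdot4\eta=64\eta$.

A small $Y\subsetneq B$ has diameter at most $f(Y)$. Only the centers within $3\eta$ of a fixed point of $Y$ can have balls that meet it, and there are at most $12$ of them. So $Y$ lies in a single cluster except with probability at most $12f(Y)/\eta$. Call $Y$ *exposed* in this step if it is split by a ball about a center with some radius in $[\eta,2\eta]$. Again, a small set that is not exposed is not split.

*An exposed set that passes intact into a new cluster $C$ is kept when Step 1 is applied to $C$.* It is enough to show that $r_C(Y)\le2\eta$.

Suppose first that $Y$ was exposed in Step 1 for $S$, and let $Y_1,\dots,Y_k$ attain $r_S(Y)\le4\eta$. No seed of $S$ splits $C$, so $Y_1\not\subseteq C$. Let $j<k$ be the last index with $Y_j\not\subseteq C$. Since $Y_j$ splits $Y_{j+1}\subseteq C$, it is not a union of pieces. Hence $r_S(Y_j)>t\ge2\eta$, and so $\sum_{i>j}f(Y_i)<2\eta$. Both $C\cap Y_j$ and $C\setminus Y_j$ have slack at most $65\eta$. By Lemma 1(iv) they form a seed of $C$. This seed splits $Y_{j+1}$, which gives $r_C(Y)<2\eta$.

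Suppose next that $Y$ was exposed in Step 2 by a ball $Z$ with center $v$. Pick $u\in Y\setminus Z$. No short patch contains both $u$ and $v$. The cluster $C$ has diameter at most $4\eta$ and meets $Z$, so $W=\operatorname{Ball}(v,6\eta)$ contains $C\cup Z$. By (3), $W$ is the union of a minimal connected family of at most $24$ short patches. Take a maximal connected subfamily whose union $U$ contains $v$ but not $u$.

Every remaining patch that meets $U$ contains $u$. The remaining patches therefore form a connected family, with union $U'$ say. Minimality gives $U\not\subseteq U'$. Thus $U$ and $W\setminus U=U'\setminus U$ each have slack at most $24\eta$. Lemma 1(iv) and (v) give $w_W(U\cup Z)\le1+28\eta$. The set $U\cup Z$ splits $Y$, and restricting a cut to $C$ cannot increase its width. So a seed of $C$ splits $Y$, and $r_C(Y)\le\eta$.

*Completing the proof.* A small set can be lost only between its first exposure and the formation of the next clusters. The total probability is at most $13f(Y)/\eta=520000f(Y)$. For other sets the bound is trivial.

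To see that the process ends, suppose that Step 2 returns $B$ itself, with $|B|\ge2$. Then $B$ is the union of a connected family of small proper subsets of total slack at most $4\eta$. Add these sets one at a time, keeping the family connected. The last union that is not yet $B$ defines a seed, by Lemma 1(ii) and (iv). The next step therefore divides $B$. Nodes with one child can be suppressed.

All sets of slack at most $0.01$, which include the sides of all seeds, can be listed in polynomial time (Nagamochi, Nishimura & Ibaraki, 1997). The functions $r_S$ and $d$ are shortest-path distances. The numbers $t$ and $\rho$ matter only through comparisons with these distances. ∎

### 3.4 From the Hierarchy to an Ordering

Given a spanning tree $T$ on $V$ and an ordering $z$, the *routes* are the paths in $T$ from $z_i$ to $z_{i+1}$. The *load* of an edge is the number of routes that use it.

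**Lemma 3** *Fix a hierarchy whose kept sets have slack at most $0.01$. One can sample in polynomial time a tree $T$ and an ordering $z$ such that every kept set is connected in $T$ and consecutive in $z$, and every edge $e$ has expected load at most $250000\,x_e$.*

*Proof.* If edge weights give every partition into $r$ parts a crossing weight of at least $r-1$, they dominate a convex combination of spanning trees, which can be found in polynomial time (Schrijver, 2003, Chapters 50–51). Two consequences will be used.

- If all cuts of a graph have $x$-weight at least $0.1$, one can sample a spanning tree with edge probabilities at most $20x_e$.
- The parts of any partition of a set $U$ with $f(U)<2$ can be joined by a random tree with edge probabilities at most $x_e/(1-f(U)/2)$. This holds because $r$ parts of $U$ have crossing weight at least $r-1-f(U)/2$.

The proof builds a tree $T_S$ on every node $S$, from the leaves upward.

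*Spines.* Relative to $S$, the *mass* of $Y\subseteq S$ is the weight of the edges from $Y$ to vertices outside $S$, including $0$. The total mass lies in $[2,2.01]$. By Lemma 1(iv), a child of $S$ has mass at most $1.02$. Call a set *heavy* if its mass is at least $0.7$, and *light* otherwise. A set disjoint from two disjoint heavy sets has mass at most $0.61$.

The *spine* of $S$ consists of the edges of $T_S$ with two heavy sides. It is a path, because there are no three disjoint heavy sets. If there is no such edge, the spine is the vertex that lies on the heavy side of every edge. In both cases, an edge off the spine has exactly one light side, and the spine lies on its other side.

*Joining the children.* The tree $T_S$ consists of the trees of the children and a set $\tau$ of edges that forms a spanning tree on the children. The set $\tau$ is drawn from a random multigraph $G$ on the children, some of which are declared *central*.

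An edge $g$ on the spine of a child $A$ is *stable* if $A$ is central and, for each component of $G-A$, all edges of $G$ from that component to $A$ end on the same side of $g$. Other edges on the spine of $A$ are *unstable*. Whatever the trees of the children are, the construction will have three properties.

(A) Every edge $e$ belongs to $\tau$ with probability at most $1.2x_e$.

(B) For central $A$, the graph $G-A$ is connected or has two components, both heavy.

(C) Given $G$ and the central children, each unstable edge is off the spine of $S$ with probability at least $1/6000$.

If $S$ is ordered, consecutive children are joined by weight at least $0.995$, by Lemma 1(iv). Pick one edge between each such pair, with probability proportional to $x$. Let $G=\tau$ consist of these edges, and make all children central. Every proper prefix or suffix of the children has width at most $1.01$ and hence mass at least $0.99$. So all edges of $\tau$ lie on the spine. No edge is unstable, and (A)–(C) hold.

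If $S$ is free, sample a tree $\tau_0$ on its children with edge probabilities at most $1.01x_e$. Define the spine of $\tau_0$ as above, treating children as vertices. Its vertices $A_1,\dots,A_k$, in order, are the central children. A *branch* at a central child $A$ is a component of $\tau_0-A$ with no central child. For each central $A$, form a weighted graph on $S\setminus A$ by contracting each branch at $A$, and contracting everything else, if anything, to one vertex. Start with $G=\tau_0$ and add edges as follows.

- If every cut of this graph has weight at least $0.1$, add a random spanning tree of it with edge probabilities at most $20x_e$.
- Otherwise take a cut $(L,L')$ of smaller weight. The identity $\delta(L)+\delta(L\cup A)=\delta(A)+2x(L,L')+2\operatorname{mass}(L)$ shows that $L$ has mass at least $0.895$, and likewise for $L'$. Also $\delta(L)+\delta(L')\le\delta(S)+\delta(A)+0.2$, so both sides have slack at most $0.22$. Add a random spanning tree on the contracted vertices of each side, with edge probabilities at most $20x_e$.

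If $A=A_i$ with $1<i<k$, the branches at $A$ have total mass at most $0.61$, so the first case applies. Each branch then becomes connected to one of the two heavy components of $\tau_0-A$. If $A$ is $A_1$ or $A_k$, every contracted set is connected in $\tau_0-A$. Thus (B) holds in all cases. An added edge has an end in a branch at $A$, so each edge is eligible for at most two central children. Hence $\Pr[e\in G]\le42x_e$.

Take $\tau=\tau_0$ with probability $0.997$. With probability $0.001$ each, use one of three alternative spanning trees of $G$, described next. This gives (A). It also gives (C) for non-central children, whose edges are all off the spine when $\tau=\tau_0$.

For a central $A$ and a component of $G-A$, consider the edges of $G$ between them, and project their ends in $T_A$ onto the spine of $A$. Call a first and a last of these edges *extreme*. If $g$ in $A$ is unstable, the two extreme edges of some component end on opposite sides of $g$.

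The first two alternatives treat $A=A_1$ and $A=A_k$. Take a spanning tree of each component of $G-A$, and attach it to $A$ by one of its extreme edges, chosen uniformly and independently. Let $g$ in $A$ be unstable. If there are two components, they attach on the same side of $g$ with probability at least $1/2$, and the other side is then light. If there is one component, some side of $g$ in $T_A$ has mass at most $0.51$ relative to $S$. With probability $1/2$ the attachment is on the opposite side. Either way, $g$ leaves the spine with probability at least $1/2$.

The third alternative treats $A_2,\dots,A_{k-1}$, and equals $\tau_0$ if $k\le2$. Let $\mathcal L$ be $A_1$ with its branches, and let $\mathcal R$ be $A_k$ with its branches. Both are heavy. Contract them in $G$ to vertices $O_0$ and $O_{m+1}$, where $O_1,\dots,O_m$ are the vertices separating them, in order. A path between them consists of a segment from $O_j$ to $O_{j+1}$ for each $j$. Different segments lie in different biconnected components and can be chosen separately. For each $j$, list the following segments, with repetitions to make six:

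- two with no common inner vertex, which exist by Menger's theorem (a single edge may serve twice);
- if $j\ge1$, one starting with each extreme edge from $O_j$ to the component of $G-O_j$ containing $\mathcal R$;
- if $j<m$, one ending with each extreme edge into $O_{j+1}$ from the component of $G-O_{j+1}$ containing $\mathcal L$.

Choose uniformly and independently from these lists. Extend the resulting path, together with the edges of $\tau_0$ inside $\mathcal L$ and $\mathcal R$, to a spanning tree of $G$.

Let $g$ in $A_i$ be unstable, with $1<i<k$. If $A_i$ is not a separating vertex, the path avoids it with probability at least $1/6$. If it is, the path enters and leaves on the same side of $g$ with probability at least $1/6$. In both events, $\mathcal L$ and $\mathcal R$ lie on one side of $g$, so the other side is light. This proves (C).

*The ordering.* For each node $S$, construct a walk $W_S$ in $T_S$ from one end of the spine to the other, with one marked visit to each vertex. For a singleton this is trivial. Otherwise, let $R$ be the smallest subtree of $T_S$ containing $\tau$, the spine of $S$, and the spines of all children. Begin with a depth-first walk of $R$ that uses the edges on the spine of $S$ once and its other edges twice.

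Suppose that a child $A$ has stable edges on the spine of $S$. Let $\Gamma$ be the shortest path containing them, so that $\Gamma$ lies in both spines. Then $R$ does not branch at an inner vertex of $\Gamma$. If it did, an edge of $\tau$ would end between the first and last edges of $\Gamma$. Both of these are stable, so an entire component of $G-A$ would lie between them in $T_S$, and would be light. By (B), it would be the only component. The two heavy outer sides would then both lie in $A$, whose mass is at most $1.02$, a contradiction.

The depth-first walk therefore traverses $\Gamma$ without interruption. Replace that traversal by going back along the spine of $A$ to its end, following $W_A$ or its reverse, and returning from the other end of the spine to the far end of $\Gamma$. For any other child $A$, insert $W_A$ at a visit to its starting vertex, and return along the spine of $A$. The marked visits are those in the inserted walks. This defines $W_S$.

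Let $T=T_V$, and let $z$ be the order of the marked visits in $W_V$. Every node is connected in $T$ and consecutive in $z$. At an ordered node, the edges of $\tau$ join consecutive children and are traversed once by its walk. The same two properties therefore hold for all kept sets.

*The load.* The load of an edge is at most the number of times $W_V$ uses it. An edge $g$ is used at most twice at the node where it is created. At a later node $S$, with $g$ in the child $A$, call $g$ *active* in either of two cases:

1. $g$ is off the spine of $A$, and an edge of $\tau$ ends on its light side in $T_A$;
2. $g$ is on the spine of $A$, and is unstable or off the spine of $S$.

Passing from $W_A$ to $W_S$ adds at most three uses of $g$. It adds none if $g$ is inactive, because then $g\notin R$ or $g\in\Gamma$.

Define a potential $\varphi_S(g)$, equal to $1$ on the spine of $S$ and to $1.3$ times the mass of the light side elsewhere. Off the spine it is at most $0.91$. Condition on the trees of the children, and let $p$ be the probability that $g$ is active at $S$.

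Suppose that $g$ is off the spine of $A$. Let its light side send weight $a$ outside $S$ and weight $b$ to $S\setminus A$. Property (A) gives $p\le1.2b$, so

$$\mathbb E\,\varphi_S(g)\le1.3a+p=\varphi_A(g)-1.3b+p\le\varphi_A(g)-p/12.$$

If $g$ is on the spine of $A$, then (C) shows that it leaves the spine with probability at least $p/6000$. Its expected potential falls by at least $0.09p/6000$.

The potential lies in $[0,1]$. Once created, $g$ is therefore active at no more than $6000/0.09$ nodes in expectation. Its expected load is at most $1.2x_g(2+3\cdot6000/0.09)\le250000\,x_g$. ∎

### 3.5 Bounding the Divergence

The algorithm applies Lemma 2, then Lemma 3, and returns $z$. For the analysis only, number the variables so that $1,\dots,n$ is an optimal ordering. Write ${<}a$ for $\{1,\dots,a-1\}$, and define ${\le}a$ and ${>}a$ likewise. Put $\mu=\mathrm{OPT}+\xi$.

*Weighted sets.* Let $m_a(v)=I(a;v\mid{<}a)$. This is zero for $v<a$ and largest at $v=a$. The chain rule gives

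$$m_a(v)-m_a(u)\le I(a;v\mid{<}a,\,u). \tag{4}$$

For $0\le s<m_a(a)$, the level set $\{v:m_a(v)>s\}$ has least element $a$. For a set $Y$ with least element $a$, let $\omega(Y)$ be the measure of those $s$ whose level set is $Y$. The weights total $H(V)$, and

$$F(a,v):=I({\le}a;v)=\omega\{Y:\min Y\le a,\ v\in Y\}. \tag{5}$$

In particular, the sets containing $v$ have total weight $H(v)$.

A set with least element $a$ that is not an interval of $1,\dots,n$ omits some $v>a$ and contains $v+1$. By (4) and (2),

$$\omega\{\text{non-intervals}\}\le\sum_{a<v<n}I(a;v+1\mid{<}a,\,v)=\sum_{v<n}I({<}v;v+1\mid v)=\mathrm{OPT}. \tag{6}$$

Let $J(u,v)$ be the weight of the sets containing both $u$ and $v$. By (4),

$$H(v)-J(u,v)=\sum_a\max\{0,\,m_a(v)-m_a(u)\}\le H(v\mid u).$$

Hence $J(u,v)\ge I(u;v)$. The edges inside $Y$ have $x$-weight $|Y|-1-f(Y)/2$, and $\sum_vH(v)-H(V)=\sum_Y\omega(Y)(|Y|-1)$. Therefore

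$$\tfrac12\sum_Y\omega(Y)f(Y)+\sum_{u<v}x_{uv}\big(J(u,v)-I(u;v)\big)=\operatorname{div}(x)\le\mu. \tag{7}$$

All terms on the left are nonnegative. Here and below, sums over edges range over pairs in $V$.

For $u<v$, put $\Delta(uv)=I({<}u;v\mid u)=F(u,v)-I(u;v)$. By (5), $F(u,v)-J(u,v)$ is the weight of a family of non-intervals, each containing $v$ but not $u$. So $\Delta\ge J-I$, and (6) and (7) give

$$\sum_e x_e\Delta(e)\le\mu+\sum_{Y\text{ non-interval}}\omega(Y)\,(2+f(Y))\le5\mu. \tag{8}$$

Call a set *spoiled* if it is not an interval or is not kept. Let $\sigma(uv)$ be the weight of the spoiled sets containing exactly one of $u,v$. Lemma 2, (6) and (7) give

$$\mathbb E\sum_ex_e\sigma(e)\le\sum_Y\omega(Y)\big(f(Y)+2\Pr[Y\text{ spoiled}]\big)\le(4\cdot520000+4)\,\mu. \tag{9}$$

Define $\Delta'$ and $\sigma'$ in the same way from the reversed optimal ordering. They also satisfy (8) and (9).

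*Following a route.* For a route with ends $a<b$, I claim that

$$\Delta(ab)\le\sum_{e\text{ on the route}}(\Delta+\Delta'+\sigma+\sigma')(e). \tag{10}$$

Put $\Lambda(v)=I({<}a;v\mid a)$ for $v\ge a$, and $\Lambda(v)=I({>}a;v\mid a)$ for $v<a$. Then $\Lambda(a)=0$ and $\Lambda(b)=\Delta(ab)$. Follow the route from $a$, and consider a step from $u$ to a vertex $v>a$.

Every set $Y$ with $\min Y\le a$, $v\in Y$ and $u\notin Y$ is spoiled. Indeed, if $Y$ is an interval, it contains $a$. The path in $T$ from $a$ to $v$ then leaves $Y$ at $u$, so $Y$ is not kept. These sets thus have total weight at most $\sigma(uv)$. There are three cases.

If $a\le u<v$, then

$$\Lambda(v)\le\Lambda(u)+I({<}a;v\mid a,u)\le\Lambda(u)+\Delta(uv).$$

If $a<v<u$, then $\Lambda(v)\le\Lambda(u)+I({\le}a;v\mid u)$. By (5),

$$I({\le}a;v\mid u)=F(a,v)-F(a,u)+I({\le}a;u\mid v)\le\sigma(uv)+\Delta(uv).$$

If $u<a<v$, then $I(u;v)\le I(a;v)+I(u;v\mid a)\le I(a;v)+\Lambda(u)$. By (5) again,

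$$\Lambda(v)=F(a,v)-I(a;v)\le\Lambda(u)+\Delta(uv)+F(a,v)-F(u,v)\le\Lambda(u)+\Delta(uv)+\sigma(uv).$$

By symmetry, a step to a vertex $v<a$ increases $\Lambda$ by at most $\Delta'(uv)+\sigma'(uv)$. Summing over the steps proves (10).

*Summing over routes.* Let $\beta(Y)$ be the number of maximal runs that $Y$ forms in $z$. The calculation that gave (7) also gives

$$\operatorname{div}(z)=\sum_Y\omega(Y)(\beta(Y)-1)+\sum_{i<n}\big(J(z_i,z_{i+1})-I(z_i;z_{i+1})\big).$$

Kept sets have $\beta(Y)=1$. For any other set, $\beta(Y)-1$ is at most the number of routes with exactly one end in $Y$. Together with $J-I\le\Delta$ and (10), this yields

$$\operatorname{div}(z)\le\sum_e\operatorname{load}(e)\,(\Delta+\Delta'+2\sigma+\sigma')(e).$$

Once the hierarchy is fixed, only the loads are random. Apply Lemma 3, and then average over the hierarchy using (8) and (9):

$$\mathbb E\operatorname{div}(z)\le250000\,\big(10+3(4\cdot520000+4)\big)\,\mu\le2\cdot10^{12}\,\mu.$$

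This proves part (b) of Theorem 1. ∎

### 3.6 Consequences for Data Sets and Samples

**Corollary 1** *Given a data set, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a path with divergence at most $4C_0\,\mathrm{OPT}$. For binary variables, this path is also within a constant factor of the optimum for each of the three costs.*

*Proof.* For every ordering, $N\operatorname{div}(z)$ is the logarithm of a rational number with polynomially many bits. A nonzero divergence is therefore at least some $\gamma=2^{-\operatorname{poly}(n,N)}$. Take $\xi=\gamma/(4C_0)$. By Markov's inequality, $\operatorname{div}(z)\le2C_0\mathrm{OPT}+\gamma/2$ with probability at least $1/2$. This gives the first claim, whether or not $\mathrm{OPT}$ is zero.

The ML cost and the binary MDL cost equal $N\operatorname{div}(z)$ plus a nonnegative term that does not depend on $z$. The inequalities $\binom Mj\le e^{Mh(j/M)}\le(M+1)\binom Mj$ and $\binom Mj\ge1$ show that the Bayesian cost is within a factor two of the ML cost plus $n\log(N+1)$. ∎

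**Corollary 2** *From $\operatorname{poly}(n,|\Sigma|,1/\varepsilon)$ samples of any distribution $P$ on $\Sigma^n$, one can compute in polynomial time a path model $Q$ such that $KL(P\,\|\,Q)\le10C_0\,\mathrm{OPT}+\varepsilon$ with probability at least $2/3$.*

*Proof.* Take $\xi=\varepsilon/(20C_0)$. With probability at least $0.9$, polynomially many samples give empirical mutual informations as accurate as Theorem 1 requires. Markov's inequality then gives $\operatorname{div}(z)\le10C_0\mathrm{OPT}+\varepsilon/2$ with probability at least $0.9$. Estimate the parameters from fresh samples by the add-one rule. For a fixed tree, $\tilde O(n|\Sigma|^2/\varepsilon)$ samples make the additional divergence at most $\varepsilon/2$ with probability at least $0.9$ (Bhattacharyya, Gayen, Price & Vinodchandran, 2021, Theorem 1.4). ∎

## 4. Conclusion

Restricting tree models to paths forces every polynomial-time learner to lose a constant factor unless P = NP, even on sparse binary data. With randomization, a constant factor is all that need be lost in the divergence, however many variables or states there are. In particular, a Markov chain with an unknown order can be learned as a Markov chain, to any accuracy, in polynomial time and with no assumption on its transition probabilities.

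The constants $2017/2016$ and $C_0\le2\cdot10^{12}$ are far apart. Neither has been optimized, and the algorithm is not proposed for practical use. The best achievable factor remains open, as does the question of whether the rounding can be made deterministic.

## References

An, H.-C., Kleinberg, R., & Shmoys, D. (2015). Improving Christofides' algorithm for the s-t path TSP. *Journal of the ACM*, 62.

Benczúr, A., & Goemans, M. (2008). Deformable polygon representation and near-mincuts. *Mathematics of Operations Research*, 33.

Bhattacharyya, A., Gayen, S., Price, E., & Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*. arXiv:2011.04144.

Calinescu, G., Karloff, H., & Rabani, Y. (2004). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34.

Chepoi, V., & Seston, M. (2011). Seriation in the presence of errors: A factor 16 approximation algorithm for $l_\infty$-fitting Robinson structures to distances. *Algorithmica*, 59.

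Chow, C., & Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14.

Dasgupta, S. (1999). Learning polytrees. *UAI*.

Harviainen, J., Sommer, F., & Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Held, M., & Karp, R. (1970). The traveling-salesman problem and minimum spanning trees. *Operations Research*, 18.

Karlin, A., Klein, N., & Oveis Gharan, S. (2021). A (slightly) improved approximation algorithm for metric TSP. *STOC*.

Karpinski, M., & Schmied, R. (2013). Approximation hardness of graphic TSP on cubic graphs. arXiv:1304.6800.

Kawabata, T., & Yeung, R. (1992). The structure of the I-measure of a Markov chain. *IEEE Transactions on Information Theory*, 38.

Klein, N., & Olver, N. (2023). Thin trees for laminar families. *FOCS*.

Klein, N., Olver, N., & Yeoh, Z. S. (2026). Thin trees for near minimum cuts. arXiv:2605.12669.

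Meek, C. (2001). Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research*, 15, 383–389. arXiv:1106.1799.

Nagamochi, H., Nishimura, K., & Ibaraki, T. (1997). Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143.

Trevisan, L. (2000). When Hamming meets Euclid: The approximability of geometric TSP and Steiner tree. *SIAM Journal on Computing*, 30.
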